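\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calU}{\mathcal U}
\newcommand{\calA}{\mathcal A}
\newcommand{\calK}{\mathcal K}
\newcommand{\calO}{\mathcal O}
\newcommand{\calR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Analyticity in the signal to noise ratio]{Analyticity of the estimation error in the signal to noise ratio for bounded signals on the Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small Let $U_\la=w+\sqrt\la\,u$, where $w$ is a Wiener path and $u$ is an independent signal whose Cameron-Martin norm is bounded by a constant $R$. With no further hypothesis on the law of $u$, we prove that the causal and non-causal estimation errors, the entropy, the mutual information and the moments of the conditional expectations of bounded functions of the signal are real analytic in $\la>0$. They extend to a complex domain which depends only on $R$. The smallest radius of convergence of the non-causal error among such signals is exactly $\la$ when $\la R^2$ is small, and it is $(2\pi-o(1))/R^2$ as $\la R^2\to\infty$. The expansion of this error at $\la=0$ is Borel summable. The proof uses a nonlinear perturbation of identity whose Ramer density, at complex values of the parameter, is bounded independently of the dimension. It also gives analyticity for the quenched free energy of Gaussian fields of bounded variance, for invertible operator valued ratios, for bounded signals to which a causal linear functional of the noise is added, and for the steady state error of the Wonham filter with positive jump rates.}

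\tableofcontents

\section{\bf Introduction}

\noindent
Several basic identities of information theory describe how the quality of an estimate varies with the signal to noise ratio. Consider the channel
$$
U_\la(t)=w(t)+\sqrt\la\int_0^t\dot u(s)\,ds\,,
$$
where the signal $u$ is independent of the Wiener path $w$. The mutual information is $\la/2$ times the causal quadratic error (cf. \cite{D}), and its derivative is one half of the non-causal error (cf. \cite{GSV,Z,MZ}). It is natural to ask how regular these functions of $\la$ are. \"Ust\"unel \cite{U} studied this question on the Wiener space, for signals which may depend on the noise. He obtained derivatives of every order of the likelihood ratio under integrability hypotheses on a sequence of divergences. For a scalar signal, Guo, Wu, Shamai and Verd\'u \cite[Propositions 7 and 8]{GWSV} proved that the error is smooth on $(0,\infty)$, and that it is analytic under conditions which exclude complex zeros of the output density. Zhang \cite{Zh} has shown that, among sub-Gaussian scalar signals, only the Gaussian ones have an error which is analytic at $\la=0$. We know of no general analyticity theorem for infinite dimensional signals. The question is whether infinitely many degrees of freedom can produce a phase transition, even one of infinite order, with a bounded amount of energy.

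There are two obvious ways to let $\la$ become complex, and both fail. The first is to do so in the likelihood ratio, with the noise fixed. But the likelihood ratio is the denominator in the Bayes formula, and it has complex zeros. Already $pe^{\beta\xi}+(1-p)e^{-\beta\xi}$, with $\xi$ real and $p$ small, can vanish at points $\beta$ arbitrarily close to $1$. The second way is available when the signal lies in a ball of radius $R$ in $\R^n$. One keeps the rescaled observation $z=\sqrt\la\,U_\la$ real and continues the Gaussian density of variance $\la$ instead. This gives analyticity in the half strip $\Re\la>0$, $|\Im\la|<2\pi/R^2$. However, the complex Gaussian density has total variation $(|\la|/\Re\la)^{n/2}$, so nothing remains as $n\to\infty$. This reflects the mutual singularity of Wiener measures of different variances.

In this paper we show that analyticity nevertheless holds for every signal with $|u|_H\le R$. There are numerical constants $\eps,C_0>0$ such that the errors, the entropy and the mutual information extend holomorphically to $R^{-2}\Omega$, where $\Omega=\Omega_0\cup\Omega_1$ and
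\begin{equation}\label{omega}
\begin{split}
\Omega_0&=\{s\in\C:\ \operatorname{dist}(s,[\eps,\infty))<\eps\},\\
\Omega_1&=\{s\in\C:\ \Re s>0,\ |\Im s|<2\pi-C_0/\sqrt{\Re s}\,\}.
\end{split}
\end{equation}
The constant $2\pi$ cannot be increased, even in dimension one.

The proof combines the two failed attempts. We write the noise as $\xi=\eta+v$, continue the likelihood ratio along $\eta$, and continue the Gaussian density along $v$. The part $\eta$ is a proximal point of $\xi$ for a barrier built from the conditional law of the signal given $\xi$. The barrier keeps the likelihood ratio away from zero. The Jacobian costs the exponential of a Lagrange multiplier, and the Gaussian density gains the exponential of a larger multiple of the same multiplier. Hence the dimension does not appear. The change of variables formula which we use is that of Ramer, in its degree theoretic form (cf. \cite{R,UZ}). The idea of rotating only a part of a contour is familiar from exterior complex scaling \cite{Si}.

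Section \ref{S-Bas} contains this construction and the main theorems, including analyticity with respect to an invertible operator valued ratio. It covers at the same time the quenched free energy of a Gaussian field of bounded variance. In Section \ref{S-Est} we deduce the results on estimation, show that the radius of convergence is optimal at both ends of the half line, and prove Borel summability at $\la=0$. In Section \ref{S-Cor} a causal linear functional of the noise is added to the signal. In Section \ref{S-Won} we prove that the steady state error of the Wonham filter is analytic when all jump rates are positive. Analyticity theorems for hidden Markov models in discrete time can be found in \cite{HM,TD}; there each step involves only a finite dimensional noise. We make no claim about general signals of unbounded energy, or about the nonlinear dependence on the noise which is allowed in \cite{U}.

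\section{\bf Preliminaries and notation}

\noindent
We denote by $W$ the space $C_0([0,1],\R^d)$, by $\mu$ the Wiener measure, by $H$ the Cameron-Martin space and by $\delta h$ the Wiener integral of $h\in H$. Scalar products are extended to complex vectors {\em bilinearly}. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $a\otimes y$ for the operator $h\mapsto(y,h)a$. The real part of a matrix is taken entrywise, and $\pi(F)$ is the integral of $F$ against a measure $\pi$.

A {\em signal} is a measurable map $u:M\to H$, defined on a probability space $(M,\nu)$ of messages, such that $|u|_H\le R$. The message $m$ and the noise $w$ are independent. For a bounded symmetric operator $S\ge0$ on $H$ and for $\theta\in\{0,1\}$, let
$$
e_S=\exp\Big(\delta(S^{1/2}u)-\frac\theta2(u,Su)\Big),\qquad
L_S=\int_M e_S\,d\nu,\qquad \pi_S=\frac{e_S}{L_S}\,\nu\,.
$$
For a bounded measurable $F:M^k\to\C$, $k\ge1$, we define
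$$
\Phi_F(S)=E_\mu\big[L_S^\theta\,\pi_S^{\otimes k}(F)\big].
$$
We write $\Phi^\nu_F$ when the prior has to be indicated, and $\la$ in place of $\la I$. We also put
$$
J(S)=\begin{cases}E_\mu[\log L_S]&\text{if }\theta=0,\\[2pt]
\frac12\nu\big((u,Su)\big)-E_\mu[L_S\log L_S]&\text{if }\theta=1.\end{cases}
$$

When $\theta=1$, $L_S$ is the density of the law of $U_S=w+S^{1/2}u(m)$, and $\pi_S$ is the conditional law of $m$ given $U_S=w$. Then $J(S)$ is the mutual information between $m$ and $U_S$, and
\begin{equation}\label{bayes}
\Phi_{F_1\otimes\dots\otimes F_k}(S)=E\Big[\prod_{i=1}^kE[F_i(m)\mid U_S]\Big].
\end{equation}
When $\theta=0$, $\pi_\la$ is the Gibbs measure of the Gaussian field $m\mapsto\delta u(m)$ at inverse temperature $\sqrt\la$, and $J(\la)$ is its quenched free energy. Every measurable centered Gaussian field with variance at most $R^2$ and separable linear span can be realized in this way.

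The symbol $[F]=[F]_\nu$ stands for $\sup|F|$. If $\theta=1$, $k\ge2$ and $F=F_1\otimes\dots\otimes F_k$, it may also be read everywhere as $\prod_i\|F_i\|_{L^k(\nu)}$. With either reading, the H\"older inequality gives
\begin{equation}\label{norm}
E_\mu\big[L_S^\theta\,\pi_S^{\otimes k}(|F|^2)^{1/2}\big]\le E_\mu\big[L_S^\theta\,[F]_{\pi_S}\big]\le[F]_\nu\,.
\end{equation}

If the signal takes its values in an $n$-dimensional subspace, we call it $x$, identify the subspace with $\R^n$ and replace $S$ by its compression. With $\xi$ a standard Gaussian vector of $\R^n$, we then have $\Phi_F(S)=E[f(S,S^{1/2}\xi)]$, where
\begin{equation}\label{f}
f(S,z)=\Big(\int e\,d\nu\Big)^{\theta-k}\int F\,e^{\otimes k}\,d\nu^{\otimes k},\qquad e=e^{(x,z)-\theta(x,Sx)/2}.
\end{equation}

To state the differentiation formulae, put $u_i=u(m_i)$, $u_{ij}=(u_i,u_j)$ and
$$
V_G=\tfrac12\big(u_1-u_2,G(u_1-u_2)\big),\qquad V=V_I .
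$$
For $F$ defined on $M^k$, put $p=k-\theta$ and define a function on $M^{k+2}$ by
\begin{align*}
\calA F=F\cdot\Big\{&\sum_{i<j\le k}u_{ij}-p\sum_{i\le k}u_{i,k+1}+\frac{p(p+1)}2u_{k+1,k+2}\\
&+\frac{1-\theta}2\Big(\sum_{i\le k}u_{ii}-p\,u_{k+1,k+1}\Big)\Big\}.
\end{align*}
The next lemma collects standard facts. The second is the incremental channel of \cite{GSV}; for the third, cf. \cite{Z,PV,T}.

\begin{lemma}\label{L-pre}
\begin{enumerate}
\item Let $\Pi_n$ be finite rank orthogonal projections increasing to $I$. Replace $u$ by $\Pi_nu$, and $F$ by functions $F_n$ which converge to $F$ boundedly and pointwise. Then the resulting quantities converge to $\Phi_F(S)$ and $J(S)$.
\item For a finite dimensional signal and $S_0,S_1\ge0$,
$$\Phi^\nu_F(S_0+S_1)=E_\mu\big[L_{S_0}^\theta\,\Phi_F^{\pi_{S_0}}(S_1)\big].$$
\item We have $\Phi_F(\la)=\nu^{\otimes k}(F)+\int_0^\la\Phi_{\calA F}(s)\,ds$. If $S$ and $S+G$ are positive and invertible, then
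\begin{equation}\label{grad}
J(S+G)=J(S)+\frac12\int_0^1\Phi_{V_G}(S+\tau G)\,d\tau\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The exponentials built from $\Pi_nu$ converge to $e_S$ in probability and are bounded in every $L^q(\nu\otimes\mu)$, $q<\infty$. Hence their $\nu$-integrals converge to $L_S$ in $L^2(\mu)$, and the normalized measures converge to $\pi_S$ in total variation, in probability. The inverses of the integrals are bounded in $L^1(\mu)$ by the Jensen inequality, so their logarithms are uniformly integrable. This proves (1).

For (2), write $(S_0+S_1)^{1/2}\xi$ in law as $S_0^{1/2}\xi_0+S_1^{1/2}\xi_1$ with $\xi_0,\xi_1$ independent, and condition on $\xi_0$.

In finite dimension, the derivative of $E[\phi(S,S^{1/2}\xi)]$ in the direction $G$ is the expectation of $\partial_G\phi+\frac12\tr(G\nabla_z^2\phi)$. The gradient and the Hessian of $\log\int e\,d\nu$ in $z$ are the mean and the covariance of $x$ under the normalized measure. Substitution gives both formulae of (3), and they pass to the limit by (1).
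\end{proof}

We shall use three elementary tools. The first is the Vitali theorem: a locally bounded sequence of holomorphic functions on a domain of $\C^p$ meeting $\R^p$ converges locally uniformly as soon as it converges at the real points. The second is
\begin{equation}\label{det}
|\det(I+X)|\le(1+\|X\|)\,e^{\|B\|_1}\qquad\text{if }\operatorname{rank}(X-B)\le1 .
\end{equation}
Indeed, $|\det(I+X)|\le\prod_i(1+s_i(X))$, and the singular values satisfy $s_{i+1}(X)\le s_i(B)$. The third concerns a probability $\pi$ and functions $y\ge0$ and $\chi$:
\begin{equation}\label{small}
|\chi|\le a(1+y),\quad a\le\tfrac12\quad\Longrightarrow\quad
\pi\big(|e^\chi-1|^2\big)^{1/2}\le4a\,\pi(e^y)^{1/2}.
\end{equation}
It follows from the convexity inequality $e^{a(1+y)}-1\le2a\,e^{(1+y)/2}$.

Finally we recall the Nevanlinna-Sokal theorem (cf. \cite{So}). Throughout the paper
$$
D=\{s:|s-\eps|<\eps\}=\{s:\Re(1/s)>1/(2\eps)\}.
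$$

\begin{theorem}\label{T-Sokal}
Let $\phi$ be holomorphic on $D$. Assume that, for some constant $A$, all $l\ge0$ and all $s\in D$,
$$\Big|\phi(s)-\sum_{j<l}a_js^j\Big|\le A^{l+1}\,l!\,|s|^l .$$
Then $\hat\phi(t)=\sum_j a_jt^j/j!$ converges near $0$ and continues analytically along $[0,\infty)$, and $\phi(s)=s^{-1}\int_0^\infty e^{-t/s}\hat\phi(t)\,dt$ on $D$.
\end{theorem}

\section{\bf Basic results}\label{S-Bas}

\noindent
Replacing $(u,S)$ by $(u/R,R^2S)$, we may suppose in the proofs that $R=1$. Until Theorem \ref{T-main} the signal is finite dimensional: $x:M\to\R^n$ and $|x|\le1$. No constant will depend on $n$, $M$, $\nu$ or $x$.

\subsection{A perturbation of identity with a bounded complex density}
Fix $b>0$, $\sigma>0$ and $N>2$. Suppose that, for $j$ in a countable set, we are given weights $p_j>0$ of sum one, nonzero finite measures $\nu_j$ on $M$, and measurable maps $a_j:M\to\R^n$ and $\ell_j:M\to[0,b]$ with $|a_j|\le1$. Let $\pi^j_\xi$ be the probability proportional to $e^{b(x,\xi)}\nu_j$. For a family $g=(g_j)$ of functions on $M$, write $\langle g\rangle=\sum_jp_j\pi^j_\xi(g_j)$. Put
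$$
Y_j=e^{(a_j,\eta)-\ell_j},\qquad\Psi(\xi,\eta)=\langle Y\rangle\qquad(\xi,\eta\in\R^n).
$$
The function $\Psi$ is smooth, positive and convex in $\eta$, and $\Psi(\xi,0)\le1$. We define $\eta(\xi)$ as the minimizer of
\begin{equation}\label{prox}
\eta\mapsto\frac12|\xi-\eta|^2-\sigma\log\big(N-\Psi(\xi,\eta)\big)
\end{equation}
on the set $\{\Psi(\xi,\cdot)<N\}$. From now on $\eta$, $Y$ and $\Psi$ are evaluated at this point, and
$$
v=\xi-\eta,\qquad\kappa=\frac\sigma{N-\Psi},\qquad t=\kappa\Psi .
$$

\begin{lemma}\label{L-prox}
The map $\xi\mapsto\eta$ is well defined and smooth. We have $v=\kappa\langle Ya\rangle$ and
\begin{equation}\label{gain}
(\eta,v)\ge t\log\Psi+\kappa\langle Y\ell\rangle .
\end{equation}
Moreover $\|\nabla v\|\le(1+2b)(t+t^2/\sigma)$, and $\nabla v$ differs by a matrix of rank at most one from a matrix of trace norm at most $(1+2b)t$.
\end{lemma}

\begin{proof}
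The function (\ref{prox}) has Hessian at least $I$, and it tends to infinity at infinity and at the boundary of its convex domain. So it has a unique critical point, which is smooth in $\xi$ by the implicit function theorem. The critical point equation is $v=\kappa\langle Ya\rangle$. Hence $(\eta,v)=\kappa\langle Y\log Y\rangle+\kappa\langle Y\ell\rangle$, and (\ref{gain}) follows from the Jensen inequality.

Put $\tilde x_j=x-\pi^j_\xi(x)$ and
$$
P=\kappa\langle Y\,a\otimes a\rangle,\qquad Q=b\kappa\langle Y\,a\otimes\tilde x\rangle,\qquad v'=b\kappa\langle Y\tilde x\rangle .
$$
Differentiating $v=\kappa\langle Ya\rangle$ and using $\nabla\eta=I-\nabla v$, we find
\begin{equation}\label{dv}
(I+P+\sigma^{-1}v\otimes v)\,\nabla v=P+Q+\sigma^{-1}v\otimes(v+v').
\end{equation}
The first factor on the left is symmetric and at least $I$, so its inverse is a contraction. Besides, $\|P\|_1\le t$, $\|Q\|_1\le2bt$, $|v|\le t$ and $|v'|\le2bt$. The remaining claims follow.
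\end{proof}

For a complex symmetric matrix $C$, the Ramer density of $\xi\mapsto\xi+Cv$ is
\begin{equation}\label{ramer}
\begin{split}
\La_C&=\det(I+C\nabla v)\exp\Big(-(\xi,Cv)-\frac12(Cv,Cv)\Big)\\
&=\det(I+C\nabla v)\exp\Big(-(\eta,Cv)-\frac12\big(v,((I+C)^2-I)v\big)\Big).
\end{split}
\end{equation}

\begin{lemma}\label{L-deg}
Assume that $C$ is real, that $C\ge0$, and that $(\eta,Cv)$ is bounded below. Then
$$E[\phi(\xi)]=E[\phi(\xi+Cv)\La_C]$$
for every continuous $\phi$ for which both sides converge absolutely.
\end{lemma}

\begin{proof}
For $0\le\tau\le1$ we have $|\xi+\tau Cv|^2\ge|\xi|^2+2\tau(\eta,Cv)$. So $T(\xi)=\xi+Cv$ is properly homotopic to the identity, and has degree one. The degree formula gives $\int\psi\circ T\,\det\nabla T\,d\xi=\int\psi\,d\xi$ for continuous $\psi$ of compact support. Take for $\psi$ the product of $\phi$, the Gaussian density and a cutoff function, and use dominated convergence.
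\end{proof}

We shall make two choices of the data. For the {\em symmetric choice}, let $\nu_1,\dots,\nu_r$ be nonzero finite measures and let $G$ be a real symmetric matrix with $\|G\|\le1$. The indices are $(i,l,\pm)$ with $i\le r$ and $l\ge0$. The corresponding weight is $r^{-1}2^{-l-2}$, the measure is $\nu_i$, the vector is $a=\pm G^lx$, and $\ell=0$. With $y_l=(G^lx,\eta)$ this gives
$$
\Psi=\frac1r\sum_{i,l}2^{-l-1}\pi^i_\xi(\cosh y_l)\ge1 .
$$
Since $\Psi<N$, convexity of the exponential yields, for every $\xi$ and $i$,
\begin{equation}\label{ybar}
\pi^i_\xi(e^{\bar y})\le2rN,\qquad\text{where }\ \bar y=\sum_l2^{-l-1}|y_l| .
\end{equation}

\begin{proposition}\label{P-sym}
Make the symmetric choice with $N\ge2e^{12+16b}$. Assume that $C=\sum_{p\ge0}c_pG^p$ has complex coefficients satisfying
\begin{equation}\label{cone}
\Re c_0\ge\frac{|c_0|}2>0,\qquad\sum_{p\ge1}3^p|c_p|\le\frac{|c_0|}4,\qquad\Re\big((I+C)^2\big)\ge I .
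\end{equation}
Then $\Re(\eta,Cv)\ge0$ and $|\La_C|\le K_1(b,\sigma|c_0|)$ on all of $\R^n$, where $K_1$ is a universal locally bounded function on $(0,\infty)^2$.
\end{proposition}

\begin{proof}
We have
$$(\eta,G^pv)=\frac\kappa r\sum_{i,l}2^{-l-1}\pi^i_\xi(y_{l+p}\sinh y_l).$$
Since $|y'\sinh y|\le y\sinh y+y'\sinh y'$, we get $|(\eta,G^pv)|\le(1+2^p)(\eta,v)\le3^p(\eta,v)$ for $p\ge1$. Therefore, by (\ref{cone}) and (\ref{gain}),
$$
\Re(\eta,Cv)\ge\tfrac14|c_0|(\eta,v)\ge\tfrac14|c_0|\,t\log\Psi\ge0 .
$$
Put $q=\sigma|c_0|$ and $\tau=t/\sigma=\Psi/(N-\Psi)$. As $\|C\|\le2|c_0|$, Lemma \ref{L-prox}, (\ref{det}) and (\ref{ramer}) give
$$
|\La_C|\le\big(1+(2+4b)q(\tau+\tau^2)\big)\exp\Big(q\tau\big(2+4b-\tfrac14\log\Psi\big)\Big).
$$
If $\Psi\le N/2$, then $\tau\le1$. If $\Psi>N/2$, then $\frac14\log\Psi\ge3+4b$. In both cases the exponent is at most $q(3+4b-\tau)$, and it remains to take the supremum over $\tau\ge0$.
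\end{proof}

The {\em one-sided choice} will give the constant $2\pi$. Here there is a single measure, whose tilt we call $\pi_\xi$, and there are two indices $\pm$ of weight $1/2$. We take $a_\pm=\pm x$, $\ell_+=b|x|^2$, $\ell_-=0$, $\sigma=1$ and $N=2e^{66}$. Let $y=(x,\eta)$, and let $y_*$ be the point of $[0,b|x|^2]$ nearest to $y$. Since $e^{|y-y_*|}\le1+Y_++Y_-$, we have
\begin{equation}\label{clip}
\pi_\xi\big(e^{|y-y_*|}\big)\le1+2N .
\end{equation}

\begin{proposition}\label{P-one}
There is a numerical constant $b_0$ with the following property. Make the one-sided choice with $b\ge b_0$. Let $s=b^2-\omega$, where $1<\Re\omega<3$ and $|\Im\omega|<2\pi$, and let $c=b/\sqrt s-1$. Then $\Re c>0$, the function $(\eta,v)$ is bounded below, and $|\La_{cI}|$ is bounded by a constant depending only on $b$.
\end{proposition}

\begin{proof}
We have $c=\omega/(2b^2)+O(b^{-4})$ and $|\omega|<7$. So for large $b$,
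$$
\Re c\ge\frac1{4b^2},\qquad|c|\le\frac4{b^2},\qquad\Re\big((1+c)^2\big)\ge1 ,
$$
and consequently $|c|(1+b)\le\frac12$ and $\frac12|c|^2(1+b)^2\le64\Re c$.

Put $P_\pm=\frac\kappa2\pi_\xi(Y_\pm\,x\otimes x)$. Then $P=P_++P_-$ and $Q=bP_+-bP_--b\,v\otimes\pi_\xi(x)$. Collecting in (\ref{dv}) all the terms whose range is spanned by $v$, we obtain
$$
(I+P)^{1/2}\,\nabla v\,(I+P)^{-1/2}=B+B',
$$
where $B'$ has rank at most one and
$$
B=(I+P)^{-1/2}(P+bP_+-bP_-)(I+P)^{-1/2}.
$$
The matrix $B$ is symmetric, with $\|B\|\le1+b$ and $\|B\|_1\le(1+b)t$. Thus $\tr B^2\le(1+b)^2t$. Moreover
$$
\tr B\le\tr P+b\tr P_+\le t+\kappa\langle Y\ell\rangle ,
$$
and $\|B'\|\le(1+2b)(1+t)^3$ by Lemma \ref{L-prox}.

For real $z$ we have $|1+cz|\le\exp(z\Re c+\frac12|c|^2z^2)$. Since $\|(I+cB)^{-1}\|\le2$, it follows that
$$
|\det(I+c\nabla v)|\le(1+2|c|\,\|B'\|)\exp\Big(\Re c\,\big(65t+\kappa\langle Y\ell\rangle\big)\Big).
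$$
When we insert this and (\ref{gain}) into (\ref{ramer}), the terms $\kappa\langle Y\ell\rangle$ cancel, and we get
$$
|\La_{cI}|\le3(1+t)^3\exp\big(\Re c\cdot t\,(65-\log\Psi)\big).
$$
If $\Psi>N/2$, the exponent is at most $-t/(4b^2)$. If $\Psi\le N/2$, then $t\le2\Psi/N\le1$, so $t$ and $t|\log\Psi|$ are bounded. This bounds $\La_{cI}$ and, by (\ref{gain}), bounds $(\eta,v)$ from below.
\end{proof}

\subsection{Analytic continuation}
We now apply the construction with the single measure $e^{-\theta b^2|x|^2/2}\nu$, so that $\pi_\xi=\pi_{b^2}$. For $C=bS^{-1/2}-I$ we have
\begin{equation}\label{shift}
S^{1/2}(\xi+Cv)=b\xi+(S^{1/2}-bI)\eta .
\end{equation}
Define a function on $M$ by
\begin{equation}\label{chi}
\chi=\big(x,(S^{1/2}-bI)\eta\big)-\frac\theta2\big(x,(S-b^2I)x\big).
\end{equation}
Whenever Lemma \ref{L-deg} applies to $\phi(\xi)=f(S,S^{1/2}\xi)$, with $f$ as in (\ref{f}), it gives
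\begin{equation}\label{rep}
\Phi_F(S)=E\Big[L_{b^2}^\theta\,\La_C\;\pi_\xi(e^\chi)^{\theta-k}\;\pi_\xi^{\otimes k}\big(F\cdot(e^\chi)^{\otimes k}\big)\Big].
\end{equation}
The map $\eta$ does not depend on $S$. Suppose that $S^{1/2}$ depends holomorphically on some parameters and that, locally uniformly in them and for all $\xi$,
\begin{equation}\label{three}
|\La_C|\le A,\qquad\pi_\xi(|e^\chi|^2)^{1/2}\le A,\qquad|\pi_\xi(e^\chi)|\ge1/A
\end{equation}
with $A\ge1$. Then the right side of (\ref{rep}) converges absolutely and is holomorphic in the parameters. By the Cauchy-Schwarz inequality and (\ref{norm}), its modulus is at most $A^{2k+2}[F]$.

\begin{proposition}\label{P-fin}
There are numerical constants $\eps,K_0,C_0>0$ such that the following holds for every finite dimensional signal with $|x|\le1$.
\begin{enumerate}
\item Let $G$ be real symmetric with $\|G\|\le1$. Then $\Phi_F(s(I+\zeta G))$ extends holomorphically to
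$$\calO=\{(s,\zeta)\in\C^2:\ |\zeta|<1/20,\ s(1+\zeta)\in D,\ s(1-\zeta)\in D\},$$
and it is bounded there by $K_0^k[F]$.
\item Let $b>C_0/2\pi$. Then $\Phi_F(s)$ extends holomorphically to
$$\calR_b=\{s:\ 1<b^2-\Re s<3,\ |\Im s|<2\pi-C_0/b\},$$
and it is bounded there by $K(b)^k[F]$, where $K(b)$ depends only on $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Make the symmetric choice with $r=1$ and
$$N=2e^{28},\qquad b=\frac1{32\sqrt{2N}},\qquad\eps=\frac{b^2}{200}.$$
Let $(s,\zeta)\in\calO$. Since $D$ is convex, it contains $s$ and the spectrum of $S=s(I+\zeta G)$. For the same reason $(s,\tau\zeta)\in\calO$ for $0\le\tau\le1$, so $\calO$ is connected. Define $S^{\pm1/2}=s^{\pm1/2}(I+\zeta G)^{\pm1/2}$ by the binomial series.

We first check (\ref{cone}). The number $\varrho=b/\sqrt{|s|}$ is at least $10$, and $|\arg\sqrt s|<\pi/4$. Hence $c_0=b/\sqrt s-1$ satisfies $\Re c_0\ge0.6\varrho$ and $0.9\varrho\le|c_0|\le1.1\varrho$. Also $|c_p|\le20^{-p}\varrho$ for $p\ge1$. This gives the first two conditions. The matrix $(I+C)^2=b^2S^{-1}$ is diagonal in a real orthonormal basis and its eigenvalues have real part larger than $100$, which gives the third.

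Next, (\ref{chi}) shows that $|\chi|\le4b(1+\bar y)$. By (\ref{small}) and (\ref{ybar}),
$$
\pi_\xi(|e^\chi-1|^2)^{1/2}\le16b\sqrt{2N}=\tfrac12 .
$$
Together with Proposition \ref{P-sym} this proves (\ref{three}). So, for each $\sigma>0$, the right side of (\ref{rep}) is holomorphic on $\calO$. At the real points we have $C\ge0$ and $(\eta,Cv)\ge0$, so it equals $\Phi_F(S)$ there. Consequently it does not depend on $\sigma$. To estimate it at a given point we may therefore take $\sigma=1/|c_0|$, and then (\ref{three}) holds at that point with $A=\max(2,K_1(b,1))$.

(2) Make the one-sided choice, and let $s=b^2-\omega$ be as in Proposition \ref{P-one}. We have $\sqrt s-b=-\omega/(2b)+O(b^{-3})$. After increasing $b_0$, we may suppose that $b_0\ge8$ and write $\chi=\chi_0+\chi_1$, where
$$
\chi_0=\frac\omega2\Big(\theta|x|^2-\frac{y_*}b\Big),\qquad|\chi_1|\le\frac4b\big(1+|y-y_*|\big).
$$
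The real function $\theta|x|^2-y_*/b$ takes its values in $[\theta-1,\theta]$. Hence $|\Re\chi_0|\le3/2$, and $\Im\chi_0$ lies in an interval of length $|\Im\omega|/2<\pi$. It follows that
$$
|\pi_\xi(e^{\chi_0})|\ge e^{-3/2}\cos\frac{\Im\omega}4\ge e^{-3/2}\Big(1-\frac{|\Im\omega|}{2\pi}\Big).
$$
By (\ref{small}) and (\ref{clip}), $\pi_\xi(|e^\chi-e^{\chi_0}|^2)^{1/2}\le K_2/b$ with a numerical constant $K_2$. Take
$$C_0=2\pi\max\big(b_0,\,e^{3/2}(1+K_2)\big).$$
Then $|\pi_\xi(e^\chi)|\ge1/b$ on $\calR_b$. With Proposition \ref{P-one}, this gives (\ref{three}) with $A$ depending only on $b$. The same proposition shows that Lemma \ref{L-deg} applies at the real points.
\end{proof}

We now return to the Wiener space.

\begin{theorem}\label{T-main}
Let $u$ be any signal with $|u|_H\le R$, let $\theta\in\{0,1\}$, and let $F$ be bounded and measurable on $M^k$. Then $\la\mapsto\Phi_F(\la)$ and $\la\mapsto J(\la)$ extend holomorphically to $R^{-2}\Omega$, where $\Omega$ is defined by (\ref{omega}). Moreover
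$$
|\Phi_F(\la)|\le K_*(R^2\la)^k\,[F],
$$
where $K_*$ is a universal locally bounded function on $\Omega$, equal to $K_0$ on $\Omega_0$.
\end{theorem}

\begin{proof}
Let $R=1$ and suppose first that the signal is finite dimensional. Proposition \ref{P-fin}(1), with $\zeta=0$, extends $\Phi_F^{\pi}$ to $D$ for every prior $\pi$. For $\la_0\ge0$, the extension corresponding to $\pi=\pi_{\la_0}$ is measurable in $w$, being the sum of its Taylor series at the real point $\eps$. By Lemma \ref{L-pre}(2) and (\ref{norm}), $\Phi_F$ extends to $\la_0+D$ with the bound $K_0^k[F]$.

These discs cover $\Omega_0$. A point $s\in\Omega_1$ belongs to $\calR_b$ for $b^2=\Re s+2$. All the discs and rectangles are convex and symmetric about the real axis, so the extensions agree on their intersections. Since the bounds do not depend on the dimension, Lemma \ref{L-pre}(1) and the Vitali theorem give the claim about $\Phi_F$ for a general signal.

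Each point of $\Omega$ is joined to $(0,\infty)$ by a vertical segment within $\Omega$, so $\Omega$ is simply connected. By (\ref{grad}) we have $J'=\frac12\Phi_V$, hence $J$ extends as well.
\end{proof}

In the next theorem, the complexification of the space of bounded symmetric operators on $H$ carries the operator norm.

\begin{theorem}\label{T-op}
Let $u$, $\theta$ and $F$ be as in Theorem \ref{T-main}, and let $S_0\ge\alpha I$ with $\alpha>0$. Then $\Phi_F$ and $J$ extend to holomorphic functions of the operator $S$ on the complex ball
$$
\|S-S_0\|<\tfrac1{80}\min(\alpha,\eps R^{-2}),
$$
and $|\Phi_F|\le2K_0^k[F]$ on this ball.
\end{theorem}

\begin{proof}
Let $R=1$ and $s=\min(\alpha,\eps)$, and suppose first that the signal is finite dimensional. Then $\Phi_F$ is smooth near $S_0$. Let $p_l$ be the homogeneous polynomial of degree $l$ in its Taylor series. For real $G$ with $\|G\|\le1$, write
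$$S_0+s\zeta G=(S_0-sI)+s(I+\zeta G).$$
We have $(s,\zeta)\in\calO$ for $|\zeta|<1/20$. As in the preceding proof, $\zeta\mapsto\Phi_F(S_0+s\zeta G)$ extends to this disc with the bound $K_0^k[F]$. Hence $|p_l(G)|\le K_0^k[F](20\|G\|/s)^l$ for all real $G$, and $\sum_lp_l(G)=\Phi_F(S_0+G)$ for real $G$ with $\|G\|<s/20$.

For complex $G$, the number $2^{-l}p_l(G)$ is the $l$-th Fourier coefficient of $\tau\mapsto p_l(\Re(e^{i\tau}G))$. So the same estimate holds with $40$ in place of $20$, and the series defines the required extension of $\Phi_F$.

For a general signal, apply this to $\Pi_nu$ and to the compressions of $S$. We obtain a uniformly bounded sequence of holomorphic functions on the ball, which converges at the real points. The Vitali theorem applies on each finite dimensional slice through $S_0$ spanned by real operators. So the sequence converges everywhere on the ball. The limit is bounded and holomorphic on these slices, hence holomorphic.

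The extension of $\Phi_F$ is linear and continuous in $F$ for the supremum norm, and $G\mapsto V_G$ is bounded and linear. Thus (\ref{grad}), with $S=S_0$, extends $J$.
\end{proof}

\section{\bf Applications to entropy and estimation}\label{S-Est}

\noindent
From now on $\theta=1$. Let $(\calU_\la(t))$ be the filtration of $U_\la=w+\sqrt\la\,u$. The causal and non-causal errors are
$$
CE(\la)=E\int_0^1\big|\dot u(t)-E[\dot u(t)|\calU_\la(t)]\big|^2dt,\qquad
NCE(\la)=E\big|u-E[u|U_\la]\big|_H^2 .
$$

\begin{theorem}\label{T-est}
Assume that $u$ is independent of $w$ and that $|u|_H\le R$. Then the following functions of $\la$ extend holomorphically to $R^{-2}\Omega$, and in particular they are real analytic on $(0,\infty)$:
\begin{enumerate}
\item $CE$, $NCE$, the mutual information and the entropy $E_\mu[L_\la\log L_\la]$;
\item the moments $E\big[E[F(m)|\calU_\la(t)]^k\big]$, for $t\in[0,1]$, $k\ge2$ and $F\in L^k(\nu)$.
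\end{enumerate}
\end{theorem}

\begin{proof}
We have $NCE=\Phi_V$. The mutual information is $J$, the entropy is $\frac\la2E|u|_H^2-J(\la)$, and $CE(\la)=2J(\la)/\la$ by Duncan's theorem \cite{D}. So (1) follows from Theorem \ref{T-main}.

For (2), replacing $u$ by $u(\cdot\wedge t)$ reduces the claim to $t=1$. For bounded $F$ it follows from (\ref{bayes}). The extension of (\ref{bayes}) is multilinear in $F_1,\dots,F_k$ and bounded by $K_*^k\prod_i\|F_i\|_{L^k}$. Hence the extensions associated with the truncations of $F\in L^k(\nu)$ converge locally uniformly.
\end{proof}

\subsection{The optimal radius of convergence}
Let $\rho(\la)$ be the infimum, over all signals with $|u|_H\le1$, of the radius of convergence of the Taylor series of $NCE$ at $\la$. For the bound $R$ the corresponding quantity is $R^{-2}\rho(R^2\la)$.

\begin{theorem}\label{T-sharp}
For every $\la>0$,
$$\min(\la,\eps)\le\rho(\la)\le\min(\la,2\pi).$$
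In particular $\rho(\la)=\la$ for $\la\le\eps$. Moreover $\rho(\la)=2\pi-O(\la^{-1/2})$ as $\la\to\infty$.
\end{theorem}

\begin{proof}
The lower bounds follow from the shape of $\Omega$. For the upper bounds, let $h$ be a unit vector of $H$.

If $u=\pm h$ with equal probabilities, then $NCE(\la)=e^{-\la/2}E[1/\cosh(\sqrt\la\,\xi)]$, with $\xi$ standard normal. The Taylor coefficients of this expectation at $0+$ are the even coefficients of $1/\cosh$ multiplied by $E[\xi^{2l}]=(2l-1)!!$. Since $1/\cosh$ is not entire, the series diverges. So $NCE$ has no holomorphic extension near $0$, as was observed in \cite{GWSV}. This gives $\rho(\la)\le\la$.

Now fix $\la_0>0$. Let $u$ take the values $0,h,-h$ with probabilities $1-p,p/2,p/2$, where $(1-p)/p=e^{-\la_0/2}$. With $a=e^{(\la-\la_0)/2}$ and $z=\sqrt\la\,\delta h$, we have $L_\la=pe^{-\la/2}(\cosh z+a)$. The Bayes formula then gives
$$
NCE(\la)=1-p+\frac{p\,e^{-\la/2}(1-a^2)}{\sqrt{2\pi\la}}\int_\R\frac{e^{-z^2/2\la}}{\cosh z+a}\,dz .
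$$
The right side is holomorphic for $\Re\la>0$, $|\Im\la|<2\pi$. Let $\la=\la_0+2i(\pi-\tau)$ with $\tau\downarrow0$. The denominator becomes $\cosh z-\cos\tau+i\sin\tau$, whose modulus is at least a constant times $z^2+\tau$. Substituting $z=\sqrt\tau\,y$, we see that $\sqrt\tau$ times the integral tends to $\int_\R(y^2/2+i)^{-1}dy\ne0$. As $1-a^2\sim2i\tau$, the difference $NCE(\la)-(1-p)$ is equivalent to a nonzero multiple of $\sqrt\tau$. Hence $\la_0+2\pi i$ is a singular point, and $\rho(\la_0)\le2\pi$.
\end{proof}

\subsection{The expansion at zero}
We have just seen that the expansion at $\la=0$ may diverge. It still determines the whole curve.

\begin{theorem}\label{T-Borel}
Assume that $|u|_H\le R$ and that $F$ is bounded and measurable on $M^k$. Then the series
$$
\sum_{l\ge0}\frac{\la^l}{l!}\,\nu^{\otimes(k+2l)}(\calA^lF)
$$
is Borel summable to $\Phi_F(\la)$ on $R^{-2}D$. In particular, the derivatives of $NCE$ at $0+$ determine $NCE(\la)$ for all $\la>0$ within the class of bounded signals.
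\end{theorem}

\begin{proof}
Let $R=1$. From the definition, $\sup|\calA F|\le3k^2\sup|F|$. Each application of $\calA$ adds two variables, so
$$\sup|\calA^lF|\le(12k^2)^l\,(l!)^2\sup|F| .$$
By Lemma \ref{L-pre}(3) and analytic continuation, $\Phi_F^{(l)}=\Phi_{\calA^lF}$ on $D$. Theorem \ref{T-main} now gives
$$|\Phi_F^{(l)}|\le K_0^{k+2l}(12k^2)^l\,(l!)^2\sup|F|\qquad\text{on }D .$$
As $D$ is convex, all the derivatives extend continuously to $0$, where they take the values $\nu^{\otimes(k+2l)}(\calA^lF)$. The Taylor formula on the segment $[0,s]$ gives the hypothesis of Theorem \ref{T-Sokal}. The last assertion follows by taking $F=V$ and using analyticity on $(0,\infty)$.
\end{proof}

\section{\bf Applications to adapted perturbations of identity}\label{S-Cor}

\noindent
Let $g$ be a deterministic, square integrable, matrix valued kernel on $[0,1]^2$, and put
$$
(\calK w)(t)=\int_0^t\int_0^sg(s,\tau)\,dw(\tau)\,ds,\qquad
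U^\calK_\la=w+\sqrt\la\,\big(u(m)+\calK w\big).
$$
For each $m$ this is an adapted perturbation of identity, and the transmitted signal is now correlated with the noise. The resolvent of its Sobolev derivative, which governs the results of \cite{U}, enters here as an operator valued ratio.

\begin{theorem}
Assume that $m$ is independent of $w$ and that $|u|_H\le R$. Then the mutual information between $m$ and $U^\calK_\la$ is real analytic in $\la>0$. So are the moments $E\big[E[F(m)|U^\calK_\la]^k\big]$ for $k\ge2$ and $F\in L^k(\nu)$.
\end{theorem}

\begin{proof}
On $H$, $\calK$ is a Hilbert-Schmidt Volterra operator, hence it is quasi-nilpotent. So $A_\la=\sqrt\la\,(I+\sqrt\la\,\calK)^{-1}$ is invertible and real analytic in $\la>0$. We have
$$U^\calK_\la=(I_W+\sqrt\la\,\calK)(w+A_\la u).$$
The map $I_W+\sqrt\la\,\calK$ is $\mu$-almost surely invertible, its inverse being given by the resolvent kernel (cf. \cite{Hi}). The law of $w+A_\la u$ is equivalent to $\mu$. Thus $U^\calK_\la$ and $w+A_\la u$ generate the same sigma algebra up to null sets.

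Let $S_\la=A_\la^\star A_\la$. The Gaussian fields $\delta(A_\la u)$ and $\delta(S_\la^{1/2}u)$ have the same law. So the quantities in question are $J(S_\la)$ and $\Phi_{F^{\otimes k}}(S_\la)$. Now apply Theorem \ref{T-op}, truncating $F$ as in the proof of Theorem \ref{T-est}.
\end{proof}

\section{\bf Applications to filtering in the steady state}\label{S-Won}

\noindent
For a signal of bounded power observed during a time $T$, Theorem \ref{T-main} gives a radius of order $1/T$. We now show that analyticity survives the limit $T\to\infty$ for the Wonham filter \cite{Wo}. Let $X$ be a stationary Markov chain in continuous time on a finite set $\Sigma$, independent of $w$, with jump rates $q_{ij}$. Let $h:\Sigma\to\R^d$ be arbitrary, and let
$$
U_\la(t)=w(t)+\sqrt\la\int_0^th(X_s)\,ds,\qquad t\ge0 .
$$

\begin{theorem}\label{T-Won}
Assume that $q_{ij}>0$ for all $i\ne j$. For every $\phi:\Sigma\to\R$ and $k\ge1$, the function
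$$
\la\mapsto\lim_{T\to\infty}E\big[E[\phi(X_T)|\calU_\la(T)]^k\big]
$$
is real analytic on $(0,\infty)$. Consequently so are the steady state filtering error of $\phi(X)$ and the rate of mutual information between $X$ and $U_\la$.
\end{theorem}

The limit exists by stationarity and martingale convergence. We may suppose that $|h|\le1$ and $|\phi|\le1$. Let $M$ be the space of paths of the chain on $[0,1]$ and let $u=\int_0^\cdot h(X_s)\,ds$. Let $\nu_{ij}$ be the law of the chain started from $i$, restricted to $\{X_1=j\}$. We say that a matrix $A$ with positive entries has {\em distortion} at most $\Gamma$ if $A_{ij}A_{i'j'}\le\Gamma A_{ij'}A_{i'j}$ for all indices. The first lemma is a form of the known pathwise contraction of the filter (cf. \cite{AZ,CF}).

\begin{lemma}\label{L-dist}
There is $\Gamma_0>1$ such that, for every $z\in H$, the matrix with entries $\int e^{(u,z)}d\nu_{ij}$ has distortion at most $\Gamma_0$.
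\end{lemma}

\begin{proof}
Each row of this matrix is the value at time $1$ of a solution of
$$\dot\alpha_j=\sum_l\alpha_lq_{lj}+(h(j),\dot z)\,\alpha_j$$
which is positive for $t>0$; here $q_{jj}=-\sum_{l\ne j}q_{jl}$. For two such solutions, the ratios $\varphi_j=\alpha_j/\alpha'_j$ satisfy
$$\dot\varphi_j=\sum_{l\ne j}q_{lj}\frac{\alpha'_l}{\alpha'_j}(\varphi_l-\varphi_j),$$
in which $z$ no longer appears explicitly. Put $q=\min_{i\ne j}q_{ij}$ and $\Delta=\log(\max\varphi/\min\varphi)$. If $j$ and $l$ realize the maximum and the minimum, then almost everywhere
$$
\dot\Delta\le-q\Big(\frac{\alpha'_l}{\alpha'_j}(1-e^{-\Delta})+\frac{\alpha'_j}{\alpha'_l}(e^\Delta-1)\Big)\le-4q\sinh\frac\Delta2 .
$$
Thus $e^{2qt}\tanh(\Delta/4)$ is non-increasing, and $\tanh(\Delta(1)/4)\le e^{-2q}$.
\end{proof}

The second lemma is a cone argument of the kind used for analytic perturbations of products of positive matrices (cf. \cite{Ru,HM}). Call a complex row vector {\em narrow} if its entries are nonzero and lie in a closed sector of opening $\pi/2$.

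\begin{lemma}\label{L-cone}
Let $A$ have distortion at most $\Gamma$, and assume that $|\tilde A_{ij}/A_{ij}-1|\le1/(5\Gamma)$ for all $i,j$. If $\alpha$ is narrow, then so is $\alpha\tilde A$.
\end{lemma}

\begin{proof}
After a rotation, $|\arg\alpha_i|\le\pi/4$. Then $\tan\arg(\alpha A)_j$ is the average of the numbers $\tan\arg\alpha_i\in[-1,1]$, with weights $\varpi^j_i$ proportional to $A_{ij}\Re\alpha_i$. We have $\varpi^j_i\ge\varpi^{j'}_i/\Gamma$ for all $j,j'$. So these averages lie in a subinterval of $[-1,1]$ of length $2-2/\Gamma$. Since $\arctan'\ge1/2$ on $[-1,1]$, the arguments of the $(\alpha A)_j$ lie in an interval of length $\pi/2-1/\Gamma$. Finally
$$|(\alpha\tilde A)_j-(\alpha A)_j|\le\frac{\sqrt2}{5\Gamma}\,|(\alpha A)_j|,$$
so the perturbation changes each argument by less than $1/(2\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-Won}]
For an integer $T$, let $g_T(\la)$ be the moment in the statement. Let $g_{T,n}(\la)$ be the same moment when, in each unit time interval, only the first $n$ coordinates of the increment of $U_\la$ in a fixed orthonormal basis of $H$ are observed. By martingale convergence, $g_{T,n}(\la)\to g_T(\la)$. Put $x=\Pi_nu$ and
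$$A(\la,z)_{ij}=\int e^{(x,z)-\la|x|^2/2}\,d\nu_{ij}.$$
Let $\alpha_0$ be the stationary law and let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors. The Bayes formula reads
\begin{equation}\label{prod}
g_{T,n}(\la)=E\Big[\frac{(\alpha_T\phi)^k}{(\alpha_T\mathbf 1)^{k-1}}\Big],\qquad
\alpha_T=\alpha_0A(\la,\sqrt\la\,\xi_1)\cdots A(\la,\sqrt\la\,\xi_T).
\end{equation}
Fix $\la_0>0$ and put $b_1=\sqrt{\la_0}+1$. By Lemma \ref{L-dist}, $A(\la,z)$ has distortion at most $\Gamma=\Gamma_0e^{b_1^2}$ for real $z$ and $0\le\la\le b_1^2$. The constants below do not depend on $T$ or $n$.

We first give an estimate for real $\la$. By Birkhoff's theorem \cite{B}, each of these matrices maps the positive cone into a set of diameter at most $\log\Gamma$ for the Hilbert projective metric. It contracts this metric by the factor $\gamma=\tanh(\frac14\log\Gamma)<1$. By stationarity, $g_{T+1,n}$ and $g_{T,n}$ are moments of two filters obtained by applying the same $T$ matrices to different initial vectors. Hence
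\begin{equation}\label{real}
|g_{T+1,n}(\la)-g_{T,n}(\la)|\le K_3\gamma^T\qquad(0\le\la\le b_1^2).
\end{equation}

We next give an estimate for complex $\la$. For $0<b\le b_1$, make the symmetric choice with the $|\Sigma|^2$ measures $e^{-b^2|x|^2/2}\nu_{ij}$, and with $G=I$, $\sigma=1$ and $N=2e^{12+16b_1}$. Let $\beta=\sqrt\la$, and let $\chi$ be given by (\ref{chi}) with $S=\la I$. Then
$$
A\big(\la,b\xi+(\beta-b)\eta\big)_{ij}=A(b^2,b\xi)_{ij}\;\pi^{ij}_\xi(e^\chi).
$$
If $|\beta-b|\le1$, then $|\chi|\le|\beta-b|(1+b_1)(1+\bar y)$. By (\ref{small}) and (\ref{ybar}) there is $a_0\in(0,1)$, independent of $b$, such that
$$|\pi^{ij}_\xi(e^\chi)-1|\le1/(5\Gamma)\qquad\text{for all }\xi,i,j,\text{ whenever }|\beta-b|\le a_0 .$$
Take $b=\sqrt{\la_0}+a_0/2$. Choose a closed disc $O$ centered at $\la_0$, contained in $\{\Re\la>0\}$, on which $|\beta-b|\le a_0$ and $C=(b/\beta-1)I$ satisfies (\ref{cone}).

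Make the change of variables (\ref{shift}) in each of the $T$ variables of (\ref{prod}). For $\la\in O$, the transformed vector $\alpha_T$ is narrow by Lemma \ref{L-cone}. So $\sum_j|\alpha_{T,j}|\le\sqrt2\,|\alpha_T\mathbf 1|$. By Proposition \ref{P-sym}, each of the $T$ Ramer densities is bounded on $O$ by a constant $K_4\ge1$. The new integrand is therefore holomorphic in $\la$, and its modulus is at most
$$
2^{k/2}(2K_4)^T\,\alpha_0A(b^2,b\xi_1)\cdots A(b^2,b\xi_T)\mathbf 1 .
$$
The last product has expectation one, because $E[A(b^2,b\xi)]$ is a stochastic matrix. For real $\la\in O$ the change of variables is justified by the proof of Lemma \ref{L-deg}, applied to the product map on $\R^{nT}$. Thus $g_{T,n}$ extends holomorphically to the interior of $O$, with $|g_{T,n}|\le2^{k/2}(2K_4)^T$. By the Vitali theorem the same is true of $g_T$, and (\ref{real}) also passes to the limit.

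In each half of $O$, let $\omega(\la)$ be the harmonic measure of the real diameter. The two constants theorem gives
$$
|g_{T+1}(\la)-g_T(\la)|\le K_5\Big(\gamma^{\omega(\la)}(2K_4)^{1-\omega(\la)}\Big)^T .
$$
Since $\omega(\la)\to1$ as $\la\to\la_0$, the sequence $(g_T)$ converges uniformly on a complex neighborhood of $\la_0$. Its limit is therefore analytic at $\la_0$.

The case $k=2$ gives the filtering error. By Duncan's theorem, the rate of mutual information is $\la/2$ times the sum of the steady state errors of the coordinates of $h(X)$.
\end{proof}

\end{document}
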